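# The Communication Cost of Unknown Weights in Distributed Optimization over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PI and PID algorithms for distributed optimization, an agent observes the network only through a weighted sum of differences with its neighbors. On unbalanced digraphs these algorithms are biased, and the usual remedy transmits a vector with one entry per agent. This paper determines how many scalars any algorithm with such observations must transmit. Consider $N$ agents on a complete graph whose weights are known up to a relative error $\delta$. One scalar gives error $O(\delta)$, but no deterministic algorithm improves this by more than a constant factor before it has sent order $\delta N$ scalars. Randomized algorithms need order $\min\{\delta^2N,\delta^4/\varepsilon^2\}$ scalars for accuracy $\varepsilon$, up to logarithms. Both bounds allow nonlinear, discontinuous and time-varying rules with exact real messages, and both are attained up to logarithms.

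## I. Introduction

In distributed optimization (DO), networked agents minimize the sum of their private costs. A large class of DO algorithms feeds a diffusive coupling signal into a local controller. It includes the proportional-integral (PI) dynamics of [2]–[4] and the proportional-integral-derivative (PID) dynamics of Tao, Yue and Cao [1]. The design in [1] is partly motivated by sending fewer variables, and directed topologies are left there as future work.

On an unbalanced digraph, these dynamics weight each cost by an entry of the left null vector of the Laplacian. The standard correction estimates that vector while the optimization runs, in discrete time [5], [6] or continuous time [7]. It adds $N$ scalars to every message, even for a scalar decision variable. Adapting individual edge weights avoids the estimator [8], but needs more than the coupling signal. It is natural to ask whether derivative action, memory, nonlinear coding or randomization can remove the dependence on $N$.

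Earlier lower bounds do not decide this. Liang et al. [9] bound the number of iterations of linear-span methods in terms of the spectral gap and the skewness of the Perron vector, without charging for message length. Hendrickx and Tsitsiklis [10] show that anonymous deterministic agents cannot average, but labels remove that obstacle. The closest result is due to Kuhn and Oshman [11]: with $B$-bit messages, approximate counting in a directed network takes $\Omega(\min\{N,\varepsilon^{-2}\}/B)$ rounds. Similar scales occur in streaming and communication complexity [12], [13]. Those proofs count bits, so they do not apply to the real-valued signals of control algorithms.

This paper answers the question for all algorithms that observe the network through samples of the coupling signal. The cost $N$ is unavoidable for deterministic algorithms, even at constant accuracy and on networks that mix in one step and are almost balanced. Randomization removes it at moderate accuracy, but cannot give short messages together with a linear rate independent of $N$.

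Section II describes the model, and Section III states the results. Section IV gives two examples and Section V concludes. The proofs are in the Appendix.

## II. PRELIMINARY

### A. Notations

The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $C^+$ is the pseudoinverse. A digraph on $N\ge2$ agents has weights $w_{ij}\ge0$ and Laplacian $(Lu)_i=\sum_jw_{ij}(u_i-u_j)$. A bar denotes an average over agents. The symbol $\tilde\Theta$ hides powers of $\ln(1/\varepsilon)$. We use the bound $\sum_{i\le k}\binom ri\le(er/k)^k$ for $0<k\le r$.

### B. Problem Statement

The agents seek the minimizer $z^*\in\mathbb R^n$ of $\sum_if_i(z)$.

**Definition 1.** A *diffusive algorithm with $T$ rounds* works as follows. In round $t$, every agent $i$ sends one real number $u_i^t$ and observes
$$\mu_i^t=\sum_jw_{ij}(u_i^t-u_j^t).\tag{1}$$
After round $T$ it outputs $x_i$. Its messages and output are arbitrary Borel functions of its own data and earlier observations. These functions may depend on $i$, $t$, $N$ and the class of admissible networks, but not on the actual weights. In a *randomized* algorithm they also depend on a random seed shared by all agents.

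An iteration with $k$-dimensional messages counts as $k$ rounds. Definition 1 therefore covers the methods of [5], [6], [9] and sampled implementations of those in [1]–[4], [7].

**Assumption 1.** For a known $\delta\in(0,1/4]$, the weights satisfy $|Nw_{ij}-1|\le\delta$ for all $i\ne j$.

The lower bounds hold already for the costs
$$f_i(z)=\tfrac12(z-a_i)^2,\qquad a_i\in[-1,1],\qquad z^*=\bar a.\tag{2}$$
Let $T_{\rm det}(\varepsilon)$ be the least $T$ for which a deterministic algorithm guarantees $|x_i-\bar a|\le\varepsilon$ for all agents, all data in (2), and all weights in Assumption 1. Define $T_{\rm ran}(\varepsilon)$ likewise for randomized algorithms, with the guarantee $\mathbb E|x_i-\bar a|^2\le\varepsilon^2$.

**Remark 1.** The matrix $I-L-\mathbf 1\mathbf 1^{\rm T}/N$ has absolute row sums at most $2\delta$. Hence one consensus step $x=a-La$ has error at most $2\delta$. If the graph is also balanced, $T$ steps have error at most $(2\delta)^T$, whatever $N$ is.

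## III. MAIN RESULTS

### A. Lower Bounds

**Theorem 1.** Let $1\le T\le10^{-4}\delta N$. For every deterministic diffusive algorithm with $T$ rounds, there are weights satisfying Assumption 1 and data $a\in\{\pm1\}^N$ such that
$$|x_1-\bar a|>10^{-4}\delta .$$

*Proof:* See Appendices A and B.

Thus, up to a constant factor, the first $10^{-4}\delta N$ rounds achieve no more than the first round.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $T\ge1$ and $T\ln(T/\delta)\le c\delta^2N$. For every randomized diffusive algorithm with $T$ rounds, there are weights satisfying Assumption 1 and data $a\in\{\pm1\}^N$ such that
$$\big(\mathbb E|x_1-\bar a|^2\big)^{1/2}\ge\frac{c\,\delta^2}{\sqrt T\,\ln(T/\delta)} .$$

*Proof:* See Appendices A and C.

**Remark 2.** The hard networks have $w_{ij}=p_j/N$. The same proofs apply to $w_{ij}=p_j/\sum_kp_k$. In that case $I-L$ is a row-stochastic matrix of rank one with skewness at most $(1+\delta)/(1-\delta)$. So the two network parameters of [9] do not control the number of scalars. The proofs also apply to a star, in which agent 1 hears everyone with weights $p_j/N$ and the others hear only agent 1, with known weights.

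**Remark 3.** Two features of Definition 1 are essential. Agents see only the sum (1), and signals are sampled. The theorems do not cover agents that can read each neighbor separately, or continuous-time links of unlimited bandwidth.

### B. Matching Algorithms

**Theorem 3.** Suppose Assumption 1 holds. Let $0<\varepsilon\le\delta$ and $\ell=\ln(1/\varepsilon)$. Then
$$T_{\rm det}(\varepsilon)=O\big(\min\{N,(1+\delta N)\ell\}\big),\qquad T_{\rm ran}(\varepsilon)=O\big(\ell^2(1+\min\{\delta^2N,\delta^4/\varepsilon^2\})\big).$$
For general costs, after $2N$ initial rounds the agents can run any centralized gradient method exactly, using $2n$ rounds per gradient.

*Proof:* See Appendix D.

Combining the three theorems gives the complexity in all parameters.

**Corollary 1.** For $0<\varepsilon\le10^{-4}\delta$,
$$T_{\rm det}(\varepsilon)=\tilde\Theta(1+\delta N),\qquad T_{\rm ran}(\varepsilon)=\tilde\Theta\big(1+\min\{\delta^2N,\delta^4/\varepsilon^2\}\big).$$
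For fixed $\delta$, one has $T_{\rm det}(\varepsilon)=\Theta(N)$, with no logarithmic factor.

**Corollary 2.** Fix $\delta$. Suppose a diffusive algorithm sends $k$ scalars per iteration and has worst-case root-mean-square error at most $Ce^{-\alpha t}$ after $t$ iterations, where $C$ and $\alpha>0$ do not depend on $N$. Then $k=\Omega(N/\ln^2N)$. If the algorithm is deterministic, then $k=\Omega(N)$.

*Proof:* Error $1/N$ is reached in $O(\ln N)$ iterations, and by Theorem 2 it needs $\Omega(N/\ln N)$ rounds. Error $10^{-4}\delta$ is reached in $O(1)$ iterations, so Theorem 1 gives the deterministic claim. ∎

### C. A PID Algorithm for General Digraphs

On every strongly connected digraph, order $\min\{N,\varepsilon^{-2}\}$ additional channels suffice. Algorithm 1 combines second-order PID dynamics with friction, as in [1], with the estimator of [5], [7] restricted to a subset of agents.

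**Algorithm 1: PID-Based DO with Sampled Calibration**

- *Initialization:* Choose $\gamma>0$ and a probability vector $\nu$ with support $\mathcal S$. Set $h_{ij}(0)=1$ if $i=j$ and $h_{ij}(0)=0$ otherwise, for $j\in\mathcal S$. The other states are arbitrary.
- *Dynamics for agent $i$*, with $\xi_i=x_i+v_i$:

$$\begin{aligned}\dot x_i&=v_i,\qquad \dot\lambda_i=(L\xi)_i,\qquad \dot h_i=-(Lh)_i,\\ \dot v_i&=-\gamma\frac{\nu_i}{h_{ii}}\nabla f_i(x_i)-2(L\xi)_i-(L\lambda)_i-v_i .\end{aligned}$$

The gradient term is absent for $i\notin\mathcal S$. Messages have dimension $2n+|\mathcal S|$.

**Theorem 4.** Let the digraph be strongly connected, each $\nabla f_i$ be Lipschitz, and $\sum_i\nu_if_i$ be $m$-strongly convex with minimizer $z_\nu$. For sufficiently small $\gamma$, every $x_i$ converges exponentially to $z_\nu$. For uniform $\nu$, $z_\nu=z^*$. If each $f_i$ is $m$-strongly convex and $\nu$ is the empirical distribution of $K$ independent uniform labels, then
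$$\mathbb E\|z_\nu-z^*\|^2\le\frac1{m^2K}\cdot\frac1N\sum_i\|\nabla f_i(z^*)\|^2 .$$

*Proof:* See Appendix E.

## IV. EXAMPLES

### A. Example 1

Take the costs (2) with $a_i=\pm1$ and $\bar a=0$. Let $w_{ij}=p_j/N$ with $p_j=1+\delta a_j$, so that $p^{\rm T}L=0$. Both PID algorithms of [1], started from $\lambda(0)=0$, keep $p^{\rm T}\lambda=0$. Any equilibrium they approach therefore has $x_i=p^{\rm T}a/p^{\rm T}\mathbf 1=\delta$, whereas $z^*=0$. By Theorem 1, no deterministic redesign of the controller lowers the order of this worst-case bias with $o(\delta N)$ samples.

### B. Example 2

Suppose the agents share a guess for the whole vector $a$. Each agent other than agent 1 sends 1 if its entry was guessed wrongly, and all remaining agents send 0. One round tells agent 1 whether all those entries are correct. So the lower bounds cannot come from counting dimensions around a single instance. The proofs first show that a short transcript cannot produce a good guess.

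## V. CONCLUSION

The number of scalars needed to remove the bias of diffusive coupling has been determined up to logarithms, for deterministic and randomized algorithms. In particular, no deterministic alternative to the $N$-dimensional eigenvector estimator can have $o(N)$ scalars per message and a linear rate independent of $N$. It remains open to remove the logarithmic gaps and to find the corresponding complexity on graphs of bounded in-degree.

## VI. APPENDIX

### A. Appendix A: Transcripts

Fix a deterministic algorithm, put $D=T+1$, and let $1\le M\le N-1$. From the agents other than agent 1, form $M$ blocks of size $b=\lfloor(N-1)/M\rfloor$. Every agent in block $j$ has datum $s_j\in\{\pm1\}$ and gain $p_j$. Agent 1 and any remaining agents have datum 1 and gain 1. Let $w_{ik}$ be the gain of agent $k$ divided by $N$. Then
$$\bar a=\text{const}+\frac bN\,S,\qquad S=\sum_js_j,\qquad \frac bN\ge\frac1{2M}.\tag{3}$$

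The *transcript* $y\in\mathbb R^D$ consists of $y^0=\sum_jp_j$ and $y^t=\sum_jp_jU_j^t$, where $U^t_j$ is the sum of the messages of block $j$ in round $t$. By (1) and induction, an agent's message in round $t$ is determined by its datum and $y^0,\dots,y^{t-1}$. Likewise, $x_1$ is a function of $y$.

For any $y$, let $c_{j,\pm}(y)=(1,U_j^1,\dots,U_j^T)^{\rm T}$ be the column that block $j$ would produce with datum $\pm1$. These columns form a $D\times2M$ matrix $C(y)$, and each row depends only on earlier entries of $y$. So for every $P\in\mathbb R^{2M}$ the equation
$$y=C(y)P\tag{4}$$
has a unique solution $y(P)$. The instance $(s,p)$ corresponds to $P_{j,s_j}=p_j$ and $P_{j,-s_j}=0$.

**Lemma 1.** Let $E_1,E_2$ be cosets of a subspace $E\subseteq\mathbb R^{2M}$. Let $Y$ be a Borel set, and let $\vartheta:Y\to E_2-E_1$ be Borel with $C(y)\vartheta(y)=0$. Then $P\mapsto P+\vartheta(y(P))$ is a bijection from $\{P\in E_1:y(P)\in Y\}$ to $\{P\in E_2:y(P)\in Y\}$ that preserves the transcript and Lebesgue volume.

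*Proof:* Uniqueness in (4) shows that the transcript is preserved, and subtracting $\vartheta$ inverts the map. For volume, use induction on the number of rows. With no rows, the map is a translation.

The first row is a fixed linear functional, and the map preserves its value. If it vanishes on $E$, it is constant on each coset and can be dropped. Otherwise, slice both cosets by its value. Corresponding slices are cosets of the same subspace, and on them the remaining rows form a system of the same type. The induction hypothesis and Fubini's theorem finish the proof. ∎

**Lemma 2.** Let $s$ be uniform on $\{\pm1\}^M$. Let the $p_j$ be independent of each other and of $s$, with densities at most $1/\sigma$, where $0<\sigma\le1$ and $D\le10^{-3}\sigma M$. For every Borel family of sets $\mathcal A(y)\subseteq\{\pm1\}^M$,
$$\Pr\big[p\in[0,2]^M,\ s\in\mathcal A(y)\big]\le e^{M/50}\,2^{-M}\max_y|\mathcal A(y)| .$$

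*Proof:* Suppose $p\in[0,2]^M$. Carathéodory's theorem for cones gives a set $B\subseteq\{(j,s_j)\}_j$ of $\beta\le D$ independent columns and a vector $\tilde P\ge0$ supported on $B$ with $C(y)\tilde P=y$. Then $y(\tilde P)=y$. The first row shows that $\tilde P$ lies in the simplex $\Delta_B$ of nonnegative vectors on $B$ with sum at most $2M$.

Fix $B$, the gains of the blocks outside $B$, and an $s$ compatible with $B$. Now $P$ ranges over a coset of $\mathbb R^B$. By independence of the columns, both $P$ and $\tilde P$ are determined by $y$, so Lemma 1 applies to $P\mapsto\tilde P$. Hence the set of $p_B$ for which this $B$ works and $s\in\mathcal A(y)$ has volume at most
$$\operatorname{vol}\{\tilde P\in\Delta_B:s\in\mathcal A(y(\tilde P))\}.$$
The sum of these volumes over $s$ is at most $\max_y|\mathcal A(y)|\,(2M)^\beta/\beta!$.

Multiply by $2^{-M}\sigma^{-\beta}$, integrate over the other gains, and sum over $B$. The resulting factor is
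$$\sum_{\beta\le D}\binom{2M}\beta\frac{(2M/\sigma)^\beta}{\beta!}\le\Big(\sum_{\beta\le D}\frac{(2M/\sigma)^\beta}{\beta!}\Big)^2\le\Big(\frac{2eM}{\sigma D}\Big)^{2D}.$$
Its logarithm is at most $0.002\,\sigma M\ln(2000e/\sigma^2)\le M/50$. ∎

### B. Appendix B: Proof of Theorem 1

We need a known maximal-volume selection, as in [14].

**Lemma 3.** Let $K\ge1$ be an integer. Every finite family in $\mathbb R^D$ has a subfamily $F$ with $|F|\le2DK$ such that every other member is a combination of $F$ whose coefficient vector $t$ satisfies
$$\|t\|_\infty\le1/K,\qquad\|t\|^2\le1/K.\tag{5}$$

*Proof:* First let $K=1$, and assume there are more than $2D$ members. Work in their span, of dimension $d\le D$. Choose $2D$ members maximizing $\det G_F$, where $G_F=\sum_{c\in F}cc^{\rm T}$. For $c\notin F$, the Cauchy–Binet formula gives
$$(2D+1-d)\det G_{F+c}=\sum_{c'\in F+c}\det G_{F+c-c'}\le(2D+1)\det G_F .$$
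Since $\det G_{F+c}=(1+c^{\rm T}G_F^{-1}c)\det G_F$, the least-norm coefficients satisfy $\|t\|^2=c^{\rm T}G_F^{-1}c\le1$. For general $K$, remove $K$ such subfamilies successively and average the $K$ representations. ∎

Take $M=N-1$, so that $D\le4\cdot10^{-4}\delta M$. Let $\mathcal A(y)$ be the set of $s$ that produce $y$ for some $p\in[1-\delta/2,1+\delta/2]^M$. Apply Lemma 2 with $p$ uniform on this cube and $\sigma=\delta$. The probability is 1, so some $y$ satisfies
$$|\mathcal A(y)|\ge2^Me^{-M/50}.\tag{6}$$
Fix this $y$, and with it all columns. Suppose the error of $x_1$ is always at most $10^{-4}\delta$. We contradict (6) by showing that each $s\in\mathcal A(y)$ has a short description.

(i) *Raise as many signs as is cheap.* Let $p$ witness $s\in\mathcal A(y)$. Consider the pairs $(s',p')$ with $s'\ge s$ coordinatewise, $p'\in[1-\delta,1+\delta]^M$, and $\sum_jp'_jc_{j,s'_j}=y$. Among them, minimize
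$$\|p'-p\|^2-3\delta h,\qquad h=|\{j:s'_j\ne s_j\}|.\tag{7}$$
The instances $(s,p)$ and $(s',p')$ give the same output, and their averages differ by $2h/N$. Thus $h\le2\cdot10^{-4}\delta M$.

The minimum is nonpositive, so $\|p'-p\|^2\le3\delta h$. Therefore $I=\{j:|p'_j-p_j|\le\delta/4\}$ omits at most $48h/\delta$ indices. For $j\in I$, the gain $p'_j$ is at least $\delta/4$ away from its bounds. First-order optimality then gives $\theta\in\mathbb R^D$ with
$$p'_j-p_j=\langle\theta,c_{j,s'_j}\rangle\qquad(j\in I).\tag{8}$$

(ii) *Recover most signs from the columns.* Apply Lemma 3 to $\{c_{j,s'_j}\}_{j\in I}$ with $K=\lceil12/\delta\rceil$. This gives $F\subseteq I$ with $|F|\le26D/\delta\le M/50$. Call a vector $c$ *light* if it has a representation satisfying (5) and $|\langle\theta,c\rangle|\le\delta/4$. For $j\in I\setminus F$, the column $c_{j,s'_j}$ is light.

Suppose some $j\in I\setminus F$ has $s'_j=-1$ while $c_{j,+}$ is also light. Let $t_\pm$ represent $c_{j,\pm}$. Change $s'_j$ to $+1$ and add $u=p'_j(t_--t_+)$ to $p'_F$. The transcript is unchanged, and $\|u\|_\infty\le3/K\le\delta/4$ keeps the gains admissible. By (8), the first term of (7) increases by
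$$2p'_j\langle\theta,c_{j,-}-c_{j,+}\rangle+\|u\|^2\le\tfrac32\delta+9/K<3\delta .$$
This contradicts minimality. So for $j\in I\setminus F$, we have $s'_j=+1$ exactly when $c_{j,+}$ is light.

(iii) *Count.* The pattern of light columns $c_{j,+}$ is determined by $F$ with its signs and by the set $\{j:|\langle\theta,c_{j,+}\rangle|\le\delta/4\}$. There are at most $(100e)^{M/50}$ choices for the first.

All columns have first entry 1, so the second set is cut out by two homogeneous half-spaces of $\mathbb R^D$. Such half-spaces have VC dimension $D$. By Sauer's lemma, there are at most $(eM/D)^{2D}$ choices for it.

Finally, $s$ differs from the pattern in at most $h+48h/\delta+|F|\le M/25$ places. Since $D\le10^{-4}M$,
$$|\mathcal A(y)|\le(100e)^{M/50}(eM/D)^{2D}(25e)^{M/25}\le e^{0.3M},$$
contradicting (6). ∎

### C. Appendix C: Proof of Theorem 2

We reveal half of the signs, chosen so that the gains of those blocks can hide changes in the other half. The selection adapts the barrier method of Batson, Spielman and Srivastava [15] to proposals that may be refused.

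**Lemma 4.** Let $M$ be even, $D\le M/64$, and $c_{j,\pm}\in\mathbb R^D$. There is a decision tree reading $M/2$ signs such that, for all but a fraction $e^{-M/16}$ of the vectors $s$, the read set $F$ and the unread set $R$ satisfy
$$\sum_{j\in R}\big(c_{j,+}c_{j,+}^{\rm T}+c_{j,-}c_{j,-}^{\rm T}\big)\preceq64\sum_{j\in F}c_{j,s_j}c_{j,s_j}^{\rm T}.\tag{9}$$

*Proof:* Fix $\eta>0$. Let $H$ be the left side of (9) for the currently unread blocks. Starting from $G=\eta I$ and $\lambda=-D/M$, we maintain
$$A=G-\lambda H\succ0,\qquad\Phi=\operatorname{tr}(HA^{-1})\le M .$$
If $\tau_i$ are the eigenvalues of $G^{-1/2}HG^{-1/2}$, these conditions say that $1-\lambda\tau_i>0$ and $\sum_i\tau_i/(1-\lambda\tau_i)\le M$. They hold initially and survive any decrease of $H$.

Put $A'=A-H/(4M)$. Since $H\preceq MA$, we have $A'\succeq\frac34A$. The eigenvalues $\kappa_i\ge0$ of $HA'^{-1}$ therefore satisfy $\sum_i\kappa_i\le4M/3$, and
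$$\Phi=\sum_i\frac{\kappa_i}{1+\kappa_i/(4M)}\ge\sum_i\kappa_i-\frac1{4M}\sum_i\kappa_i^2 .$$
Adding $cc^{\rm T}$ to $A'$ lowers $\operatorname{tr}(HA'^{-1})$ by
$$\frac{c^{\rm T}A'^{-1}HA'^{-1}c}{1+c^{\rm T}A'^{-1}c}.$$
Over the unread columns, the numerators sum to $\sum_i\kappa_i^2$ and the denominators to at most $4M$. So some unread column brings the trace back to at most $\Phi$.

Propose this column and read the sign of its block. If the sign matches, add $cc^{\rm T}$ to $G$ and increase $\lambda$ by $1/(4M)$. In either case, remove the block from $H$. Both conditions persist.

For uniform $s$, the $M/2$ matches are independent fair trials. By Hoeffding's inequality, at least $M/8$ succeed, except with probability $e^{-M/16}$. In that case $\lambda\ge1/32-D/M\ge1/64$, which gives (9) up to an added term $64\eta I$. There are finitely many trees of proposals, so one occurs along a sequence $\eta\to0$. That tree satisfies (9). ∎

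The next lemma is a form of the uncertainty inequality for spin operators. Write $s^j$ for $s$ with its $j$th sign reversed.

**Lemma 5.** Let $\rho(s)\propto\exp(g^{\rm T}s-\frac12s^{\rm T}Js)$ be a distribution on $\{\pm1\}^r$ with $J\succeq0$. Put $X=\sum_j\sum_s\sqrt{\rho(s)\rho(s^j)}$. Then
$$X^2\le\operatorname{Var}_\rho\Big(\sum_js_j\Big)\,\big(r+r\|J\|+\|J\|_F^2\big).$$

*Proof:* Put $\psi=\sqrt\rho$ and $Q(s)=\sum_js_j\psi(s^j)$. Pairing $s$ with $s^j$ gives $\sum_sQ\psi=0$ and $\sum_s(\sum_ks_k)Q\psi=X$. By Cauchy–Schwarz, it suffices to bound $\sum_sQ^2$.

Let $\Gamma_{jk}=\sum_s\psi(s^j)\psi(s^k)$, a Gram matrix with unit diagonal. For $j\ne k$, split this sum into $\Gamma^+$ and $\Gamma^-$ according to the sign of $s_js_k$. If $s_js_k=1$, then $\psi(s)\psi(s^{jk})=e^{-2J_{jk}}\psi(s^j)\psi(s^k)$. Hence $\Gamma^-=e^{-2J_{jk}}\Gamma^+$, and $\Gamma^+-\Gamma^-=\Gamma_{jk}\tanh J_{jk}$. Using $|\tanh x-x|\le x^2$,
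$$\sum_sQ^2=r+\sum_{j\ne k}\Gamma_{jk}\tanh J_{jk}\le r+\operatorname{tr}(J\Gamma)+\|J\|_F^2 .$$
Finally, $\operatorname{tr}(J\Gamma)\le r\|J\|$. ∎

Let $\ell=\ln(T/\delta)>1$ and $\sigma^2=\delta^2/(C_1\ell)$, where $C_1$ is a large absolute constant. Let $M$ be the least even integer with $M\ge10^4D/\sigma^2$. If $c$ is small enough, then $M\le N-1$. Draw $s$ uniformly and, independently, $p\sim\mathcal N(\mathbf 1,\sigma^2I)$. Fix the seed of the algorithm. We first prove that
$$\mathbb E\operatorname{Var}(S\mid y)\ge c_1\sigma^2M\tag{10}$$
for an absolute constant $c_1>0$ that does not depend on $C_1$.

(i) *A good event.* For each $y$, take the first tree in a fixed ordering that satisfies Lemma 4 for the columns of $C(y)$. Let $\mathcal G$ be the event that (9) holds and $|p_j|\le2$ for all $j\in R$. Apply Lemma 2 with $\mathcal A(y)$ equal to the set of $s$ for which (9) fails. This gives
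$$\Pr[\mathcal G^c]\le e^{M/50-M/16}+\Pr[\|p-\mathbf 1\|_\infty>\delta].$$
The last probability is at most $2Me^{-C_1\ell/2}$. Since $M\le3\cdot10^4C_1e^{3\ell}$, taking $C_1$ large makes it at most $c_2M^{-2}$, for any prescribed $c_2>0$. In particular, $\Pr[\mathcal G]\ge3/4$.

(ii) *Conditional laws.* On $\mathcal G$, let $C_F$ have the columns $c_{j,s_j}$, $j\in F$. By (9), both columns of every unread block lie in its range. Define
$$t_j=\tfrac12p_jC_F^+(c_{j,+}-c_{j,-})\qquad(j\in R),$$
and let $Z$ be the matrix with columns $t_j$. Then (9) gives $\|Z\|^2\le128$, and $Z$ has rank at most $D$.

Change $s_R$ arbitrarily, and adjust $p_F$ so that $q=p_F+Zs_R$ stays fixed. This preserves (4). It therefore preserves $y$, the leaf $(F,s_F)$, the gains $p_R$, the matrix $Z$ and the event $\mathcal G$. So $\mathcal G$ is partitioned into classes, each a copy of $\{\pm1\}^R$ on which $y$ is constant.

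Fix the leaf, $p_R$, and two values of $s_R$. The adjustment between them is a function of $y$, so it preserves volume by Lemma 1. Consequently, the conditional law on a class is proportional to the Gaussian density:
$$\rho(s_R)\propto\exp\big(-\|q-\mathbf 1-Zs_R\|^2/(2\sigma^2)\big).$$
Lemma 5 applies with $r=M/2$ and $J=Z^{\rm T}Z/\sigma^2$. Here $\|J\|\le128/\sigma^2$ and $\|J\|_F^2\le128^2D/\sigma^4$. Hence
$$\operatorname{Var}_\rho(S)\ge\frac{\sigma^2X^2}{67M}.\tag{11}$$

(iii) *A lower bound on $X$.* Averaging the definition of $X$ over the classes gives
$$\mathbb E[1_{\mathcal G}X]=\mathbb E\Big[1_{\mathcal G}\sum_{j\in R}\exp\Big(-\frac{s_j\langle t_j,p_F-\mathbf 1\rangle+\|t_j\|^2}{\sigma^2}\Big)\Big].\tag{12}$$
Given $s$, the transcript consists of $D$ adaptive linear measurements of $p$. Orthonormalize them successively. Each new coordinate of $p-\mathbf 1$ is conditionally $\mathcal N(0,\sigma^2)$, so the measured component has mean square at most $D\sigma^2$. Given $(s,y)$, the unmeasured component is a centered isotropic Gaussian on the orthogonal complement, with variance $\sigma^2$ per coordinate.

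The projection $\Pi_F=C_F^+C_F$ is determined by $(s,y)$ and has rank at most $D$. It follows that $\mathbb E\|\Pi_F(p_F-\mathbf 1)\|^2\le2D\sigma^2$. With probability at least $1/2$, then, $\mathcal G$ holds and this squared norm is at most $8D\sigma^2$. Since $\Pi_Ft_j=t_j$, on that event
$$\sum_{j\in R}\frac{\langle t_j,p_F-\mathbf 1\rangle^2}{\sigma^4}\le\frac{1024D}{\sigma^2}\le\frac M8,\qquad\sum_{j\in R}\frac{\|t_j\|^2}{\sigma^2}\le\frac{128D}{\sigma^2}\le\frac M8 .$$
At least $M/4$ terms in (12) are then at least $e^{-2}$. Thus $\mathbb E[1_{\mathcal G}X]\ge M/(8e^2)$. Conditioning on more than $y$ can only lower the expected variance, so (11) and Jensen's inequality give (10).

(iv) *Return to admissible weights.* We may clip $x_1$ to $[-1,1]$. By (3) and (10),
$$\mathbb E|x_1-\bar a|^2\ge\frac{c_1\sigma^2}{4M}.$$
Instances that violate Assumption 1 contribute at most $4c_2M^{-2}\le4c_2\sigma^2/M$. Choose $c_2\le c_1/32$. The admissible instances then contribute at least $c_1\sigma^2/(8M)$, for every seed. Averaging over the seed, some admissible instance has at least this mean-square error. Since $M\le3\cdot10^4T/\sigma^2$, this is at least a constant times $\delta^4/(\ell^2T)$. ∎

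### D. Appendix D: Proof of Theorem 3

Agents that are not mentioned in a round send 0. Agent 1 first sends 1, so each agent $i\ne1$ learns $w_{i1}$. From then on, agent 1 can broadcast any number exactly in one round.

(i) *Exact calibration.* Each $j\ne1$ in turn sends 1, and agent 1 broadcasts the value $w_{1j}$ that it has learned. Afterwards, if each $j\ne1$ sends $g_j/w_{1j}$, agent 1 learns $\sum_jg_j$ and broadcasts it. This proves the last claim of the theorem and $T_{\rm det}\le2N+1$.

For the other bounds, write $a_j=\sum_{k\ge1}2^{-k}a_j^{(k)}$ with $a_j^{(k)}=\pm1$, and treat the first $O(\ell)$ digits separately. At the cost of a factor $O(\ell)$, it suffices to reach error $O(\varepsilon)$ for data $a_j=\pm1$.

Put $e_1=0$ and $e_j=(Nw_{1j}-1)a_j$ for $j\ne1$, so that $|e_j|\le\delta$. Write $e(G)=\sum_{j\in G}e_j$. To *read* a set $G$, its members other than agent 1 send their data. Agent 1 then knows $\sum_{j\in G}a_j+e(G)$. The first term is an integer of known parity. So agent 1 can *decode* both terms whenever it already knows $e(G)$ with error less than 1.

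(ii) *Deterministic bound.* Every set with $\delta|G|<1$ can be decoded. Partition the agents into at most $\lceil2\delta N\rceil$ such sets.

(iii) *Randomized bound.* Reading all agents at once gives $\bar a+\bar e$, so it suffices to estimate $\bar e$. Let $g$ be the largest power of two not exceeding $\max\{1,\min\{N,1/(C_2\delta^2\ell)\}\}$, where $C_2$ is a large constant. Singletons can always be decoded.

If $g>1$, call $G$ *typical* when $|e(G)-|G|\bar e|\le1/8$. By Hoeffding's inequality for sampling without replacement, a uniform random set of size at most $g$ is atypical with probability at most $2e^{-C_2\ell/128}$.

As in phase estimation, read random sets of sizes $1,2,4,\dots,g$. If all are typical, each is decoded from its predecessor, because $|e(G')-2e(G)|\le3/8$. The last one determines $g\bar e$ within $1/8$. After that, every typical set of size at most $g$ can be decoded.

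Now draw $K=\min\{N,\lceil\delta^2/\varepsilon^2\rceil\}$ agents without replacement, and read them in consecutive sets of size at most $g$. Their mean of $e_j$ estimates $\bar e$ with mean-square error at most $\varepsilon^2$. Only $O(\varepsilon^{-2})$ sets are read, so for large $C_2$ decoding fails with probability at most $\varepsilon^2$. The clipped output has mean-square error at most $5\varepsilon^2$. The number of rounds is
$$O(\ell+K/g)=O\big(\ell(1+\min\{\delta^2N,\delta^4/\varepsilon^2\})\big).\qquad∎$$

### E. Appendix E: Proof of Theorem 4

Kronecker products with $I_n$ are suppressed. Let $\pi>0$ satisfy $\pi^{\rm T}L=0$ and $\pi^{\rm T}\mathbf 1=1$, and put $\Pi=I-\mathbf 1\pi^{\rm T}$.

First replace $h_{ii}$ by $\pi_i$. Let $g(x)=\operatorname{col}(\nu_i\nabla f_i(x_i)/\pi_i)$ and $x^*=\mathbf 1z_\nu$. Since $\pi^{\rm T}g(x^*)=0$, there is a $\lambda^*$ in the range of $\Pi$ with $L\lambda^*=-\gamma g(x^*)$. Set $e=\pi^{\rm T}\xi-z_\nu$ and $\zeta=\operatorname{col}(\Pi\xi,\Pi\lambda-\lambda^*,v)$. Then $x-x^*=\mathbf 1e+\Pi\xi-v$, and
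$$\dot e=-\gamma\pi^{\rm T}g(x),\qquad\dot\zeta=A\zeta+\gamma B\big(g(x)-g(x^*)\big),$$
where $A$ and $B$ do not depend on $\gamma$.

The matrix $A$ is block triangular. Its diagonal blocks are $-I$ and $\left(\begin{smallmatrix}-2&-1\\1&0\end{smallmatrix}\right)\otimes L$, with $L$ restricted to the range of $\Pi$. The $2\times2$ factor has the double eigenvalue $-1$, so $A$ is Hurwitz.

Let $A^{\rm T}Q+QA=-I$ and $V=\frac12\|e\|^2+\zeta^{\rm T}Q\zeta$. Strong convexity and Lipschitz continuity give a constant $\beta$, independent of $\gamma$, with
$$\dot V\le-\gamma m\|e\|^2-\|\zeta\|^2+\gamma\beta\big(\|e\|\|\zeta\|+\|\zeta\|^2\big).$$
If $\gamma(\beta+\beta^2/(2m))\le1/2$, Young's inequality yields $\dot V\le-\alpha V$ for some $\alpha>0$.

The actual value $h_{ii}(t)=[\exp(-Lt)]_{ii}$ is positive and converges exponentially to $\pi_i$. Restoring it adds at most $\beta'\exp(-\alpha't)(1+V)$ to $\dot V$, for some $\alpha',\beta'>0$. By Gronwall's inequality, $V$ is bounded, and hence it decays exponentially.

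Finally, $m\|z_\nu-z^*\|\le\|\sum_i\nu_i\nabla f_i(z^*)\|$. For empirical $\nu$, the sum on the right is a mean of $K$ independent centered vectors, which gives the stated bound. ∎
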